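# An Exact Law for Data Piling and Overfitting in the Gaussian Kernel Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *support vector machine* (SVM) places some training points exactly on its marginal hyperplanes, a phenomenon called *data piling*. This paper determines the amount of piling for the Gaussian kernel with fixed bandwidth in fixed dimension $d$. Simultaneously for all values of the tuning parameter $C$, the number of piled points is
$$\frac1{d!}\left(\frac{d\,\log_+\min(C,\,2/G^2)}{\log n}\right)^{d}+o(n),$$
where $G$ is the gap between the two classes in feature space. Divided by $n$, the same expression is the generalization gap of the margin error. For hard margin SVM this gives a test error bound which uses only the norm of the solution, is asymptotically at most $1/2$ at every noise level, and is exact when $d=1$. We also show that, for noisy labels and $nC\to\infty$, SVM is consistent if and only if the piled fraction tends to zero. Consequently a sequence $C_n$ is consistent for all distributions in our class if and only if $nC_n\to\infty$ and $\log_+C_n=o(n^{1/d}\log n)$.

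## 1. Introduction

The *support vector machine* with a Gaussian kernel is one of the standard tools of classification (see Steinwart and Christmann, 2008). Its behavior is governed by a cost parameter $C$. Carmichael and Marron (2017) used the Karush-Kuhn-Tucker (KKT) conditions to describe the two ends of the tuning path. Below a threshold $C_{\text{small}}$, SVM is a cropped *mean difference* classifier. Above a threshold $C_{\text{large}}$ it is hard margin SVM, which is the *maximal data piling* direction of its support vectors.

The analyst has to choose a value between these ends. Data piling has long been regarded as a symptom of overfitting (Marron et al., 2007). It is therefore natural to ask how much piling occurs at each $C$, and whether piling marks the values of $C$ that should be avoided.

This paper answers both questions for the two class problem with a Gaussian kernel of fixed bandwidth. The inputs may have any bounded density with bounded support, and the class probabilities need not be smooth. There are three main results.

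1. The number of piled points follows an explicit curve along the whole tuning path. The data enter this curve only through $C_{\text{large}}$ (Theorem 3).
2. This curve is the generalization gap of the margin error (Theorem 7). In particular, the distance between the two convex hulls determines the margin error of hard margin SVM on new data (Theorem 8).
3. With noisy labels and $C\gg C_{\text{small}}$, consistency is equivalent to a vanishing piled fraction, and to $\log_+C=o(\log C_{\text{large}})$ (Theorem 11). This gives a necessary and sufficient condition on a tuning sequence (Corollary 12).

### 1.1 Motivating Example

Let $X$ be uniform on $[-1,1]$ and let $Y$ be the sign of $X$, flipped with probability $0.1$. The results below give the following picture as $n\to\infty$.

1. The threshold $C_{\text{large}}$ equals $n^{(0.18+o(1))n}$. The usual margin bound, of order $C_{\text{large}}/n$, says nothing. Yet $\log C_{\text{large}}/(n\log n)$ converges to $0.18$, and so does the test error of hard margin SVM.
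2. At $C=n^{tn}$ the fraction of piled points converges to $\min(t,0.18)$.
3. The choices $C=1$, $C=n^{10}$ and $C=e^n$ all attain the Bayes error $0.1$. The choice $C=n^{tn}$ does not, however small $t>0$ is.

The reason is that SVM at cost $C$ behaves like a polynomial whose degree $q$ solves $q\log q=\log\min(C,C_{\text{large}})$. It spends one piled point on almost every coefficient of that polynomial.

### 1.2 Related Literature

Data piling was studied by Marron et al. (2007) and Ahn and Marron (2010). Hsu et al. (2021) and Ardeshir et al. (2021) determine when it is complete for high dimensional linear SVM. In kernel quantile regression the number of exactly fitted points is known to estimate the degrees of freedom (Li et al., 2007). Steinwart (2004) shows that, for suitable consistent tuning, the fraction of all support vectors tends to twice the Bayes error. None of these results counts the piled points as a function of $C$.

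Sufficient conditions for consistency are given by Steinwart (2002) and Steinwart and Christmann (2008). Belkin (2018) shows that the capacity of a ball in the Gaussian kernel space is polylogarithmic in its radius. The sufficiency half of Corollary 12 is a modest sharpening of what these methods give, and the main new part is necessity. Work on the inconsistency of kernel interpolation has concentrated on least squares (Rakhlin and Zhai, 2019; Mallinar et al., 2022; Medvedev et al., 2024).

Belkin et al. (2018) prove that fitting noisy labels requires a norm of at least $\exp(cn^{1/d})$. This makes margin bounds vacuous, including the sharp one of Hanneke and Kontorovich (2026). Belkin et al. observe that a useful complexity bound would need tight constants, and they question whether one exists. Theorem 8 provides such a bound for SVM, and shows that the logarithm of the norm has exact order $n^{1/d}\log n$.

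Campi and Garatti (2021, 2023) show that the fraction of points on or inside the margin estimates the probability of a margin violation. Lemma 9 is a version of their result, proved with the stopping set method of Zuyev (1999). Lemma 15 is a polynomial version of an idea of Donnelly and Fefferman (1988).

## 2. Setup and Notation

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(X,Y)\in B\times\{\pm1\}$, where $B=[-1,1]^d$. Put $\eta(x)=\Pr(Y=1\mid X=x)$. **Throughout, $X$ has a bounded density $p$, and both $\{\eta>1/2\}$ and $\{\eta<1/2\}$ have positive probability.** Any bounded support can be rescaled into $B$.

The *test error* and the *margin error* of a function $f$ are
$$R(f)=\Pr(Yf(X)\le0),\qquad R_1(f)=\Pr(Yf(X)<1).$$
The Bayes rule is $y^*=\operatorname{sign}(2\eta-1)$ and its error is $R^*$.

We write "w.h.p." for "with probability tending to one". The letters $A$ and $c$ denote positive constants that do not depend on $n$ or $C$. We use the scales
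$$r=n^{1/d},\qquad \ell=r\log r,\qquad u(s)=(d!\,s/n)^{1/d}.$$
The function $u$ is increasing and subadditive.

### 2.1 Support Vector Machine and KKT Conditions

Fix $\sigma>0$. Let $H$ be the Hilbert space of the kernel $K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, and put $K_i=K(\cdot,x_i)$. SVM is the function $f_C=w+b$, with $w\in H$ and $b\in\mathbb R$, that minimizes
$$\tfrac12\|w\|^2+C\sum_i\big(1-y_if(x_i)\big)_+ .$$
The value $C=\infty$ means hard margin SVM. If several intercepts are optimal we take the one nearest zero.

Let $M=\{i:y_if_C(x_i)=1\}$ be the *piled points* and $L=\{i:y_if_C(x_i)<1\}$ the *slack vectors*. Points of $M\cup L$ are called *active*, and $m(C)=|M|$. The KKT conditions are
$$w=\sum_{i\in M\cup L}\alpha_iy_iK_i,\qquad \sum_i\alpha_iy_i=0,\qquad 0\le\alpha_i\le C,\qquad \alpha_i=C\text{ on }L. \tag{1}$$
They imply
$$\|w\|^2=\sum_i\alpha_iy_if_C(x_i)\le\sum_i\alpha_i. \tag{2}$$
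W.h.p. both labels occur. Then $f_C$ is analytic and nonconstant, so its level sets have probability zero.

### 2.2 The Two Thresholds

Let $G$ be the distance between the convex hulls of the two classes in $H$. Let $D$ be the largest distance in $H$ between points of opposite classes, and let $n_\pm$ be the class sizes. Carmichael and Marron (2017) define
$$C_{\text{small}}=\frac{2}{\max(n_+,n_-)D^2},\qquad C_{\text{large}}=\frac2{G^2}.$$
Here $C_{\text{small}}$ has order $1/n$, and $C_{\text{large}}\ge1$ is the optimal value of the hard margin problem. Comparing $f_C$ with $0$ and with $f_\infty$ gives
$$\|w\|^2\le2\min(nC,C_{\text{large}}),\qquad\text{and}\qquad f_C=f_\infty\ \text{ whenever } L=\emptyset. \tag{3}$$

**Definition 1.** Let $\log_+=\max(\log,0)$. The *scaled degree* and the *piling curve* are
$$a(C)=\frac{\log_+\min(C,C_{\text{large}})}{\ell},\qquad \kappa(C)=\frac{a(C)^d}{d!}.$$

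### 2.3 Polynomials

Let $\mathcal P_q$ be the polynomials of degree at most $q$, a space of dimension $N_q=\binom{q+d}d$. Write $\|\cdot\|_B$ for the supremum norm on $B$ and $\operatorname{osc}f=\max_Bf-\min_Bf$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that $\|P\|_B\le(4d\operatorname{vol}B/\operatorname{vol}E)^q\sup_E|P|$ for $P\in\mathcal P_q$ and measurable $E\subset B$. For $P\neq0$ and $q\ge1$ it gives
$$\Pr\big(|P(X)|\le\theta^q\|P\|_B\big)\le A\theta. \tag{4}$$
Let $\gamma=K(\cdot,0)$, which lies between $c$ and $1$ on $B$.

**Lemma 2.** *Fix $\varepsilon>0$. For large $n$ the following hold uniformly over $a$ in a bounded subset of $[0,\infty)$.*

*(a) If $\|w\|^2\le2ne^{a\ell}$, there is a polynomial $P$ of degree at most $\lceil(a+\varepsilon)r\rceil$ with $\|w-P\|_B\le e^{-\varepsilon\ell/3}$.*

*(b) If $P$ has degree at most $ar$, then $\|\gamma P\|^2\le e^{(a+\varepsilon)\ell}\|P\|_B^2$.*

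*Proof.* By the reproducing property, a directional derivative of $w$ of order $q$ is at most $\|w\|\sigma^{-q}\sqrt{(2q-1)!!}$. The Taylor remainder of order $q$ on $B$ is therefore at most $A^qq^{-q/2}\|w\|$.

The functions $\gamma(x)x^\nu/(\sigma^{|\nu|}\sqrt{\nu!})$ are orthonormal in $H$ (Steinwart et al., 2006). The coefficients of $P\in\mathcal P_q$ are at most $A^q\|P\|_B$. Hence $\|\gamma P\|\le A^qq^{q/2}\|P\|_B$.

Both parts follow because $q\log q=t\ell+O(r)$ when $q=\lceil tr\rceil$ and $t$ is bounded. ∎

## 3. Data Piling along the Tuning Path

This section states the law for data piling, gives three lemmas on the geometry of a random sample, and then proves the law.

**Theorem 3.** *In probability,*
$$\sup_{0<C\le\infty}\left|\frac{m(C)}n-\kappa(C)\right|\longrightarrow0 .$$

Below $C_{\text{large}}$, the amount of piling is thus asymptotically the same for every distribution and every bandwidth. The distribution only decides where the curve stops.

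### 3.1 Geometry of a Random Sample

The set $M$ is selected by the data, so the lemmas must hold for all subsets of the sample at once. They are proved in Appendix A. In each of them $\varepsilon>0$ is arbitrary and fixed.

The first says that every subset can be interpolated at nearly the degree suggested by counting dimensions.

**Lemma 4.** *W.h.p. the following hold.*

*(a) For every index set $S$ and every $i\notin S$ there is a polynomial $Q$ of degree at most $(u(|S|)+\varepsilon)r$ with $Q(x_j)=0$ for $j\in S$, $Q(x_i)=1$ and $\|Q\|_B\le e^{\varepsilon\ell}$.*

*(b) For every $s$ and every $v\in\mathbb R^n$ with at most $s$ nonzero entries,*
$$\Big\|\sum_jv_jK_j\Big\|^2\ge e^{-(u(s)+\varepsilon)\ell}\max_jv_j^2 .$$

Slack vectors all carry the same weight. The second lemma says that such points do not count toward $s$, however many there are.

**Lemma 5.** *W.h.p., for all disjoint index sets $S,T$ with $T\ne\emptyset$ and all signs $s_i=\pm1$,*
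$$\operatorname{dist}^2\Big(\sum_{i\in T}s_iK_i,\ \operatorname{span}\{K_j:j\in S\}\Big)\ge e^{-(u(|S|)+\varepsilon)\ell}.$$

The third says that a polynomial cannot pile many more points than it has coefficients, even approximately.

**Lemma 6.** *Fix $a_1>0$. W.h.p., for all $q\le a_1r$ and all $P\in\mathcal P_q$ with $\operatorname{osc}P\ge1/2$, at most $N_q+\varepsilon n$ of the values $P(x_i)$ lie within $e^{-\varepsilon\ell}$ of $\{-1,1\}$.*

### 3.2 Proof of Theorem 3

Fix $\varepsilon>0$. None of the events used below depends on $C$.

*Lower bound.* Suppose $L=\emptyset$. Then $\|w\|^2=2C_{\text{large}}$ by (3), and $\max_i\alpha_i\ge\|w\|^2/n$ by (2). Lemma 4(b) gives
$$2C_{\text{large}}\le n^2e^{(u(m)+\varepsilon)\ell}.$$
Taking $C=\infty$ and using $m\le n$ shows that $a(\infty)$, and hence every $a(C)$, is w.h.p. bounded by a constant.

Suppose $L\neq\emptyset$. By (1), $w/C$ equals $\sum_{i\in L}y_iK_i$ plus a combination of the $K_j$ with $j\in M$. Lemma 5 and (3) give
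$$e^{-(u(m)+\varepsilon)\ell}\le\|w/C\|^2\le 2n/C .$$
In both cases $u(m)\ge a(C)-2\varepsilon$ for large $n$. Since $m/n=u(m)^d/d!$, this proves the lower bound.

*Upper bound.* Put $q=\lceil(a(C)+\varepsilon)r\rceil$, and suppose first that $\operatorname{osc}f_C\ge1$. By (3) and Lemma 2(a), some $P\in\mathcal P_q$ is within $e^{-\varepsilon\ell/3}$ of $f_C$ on $B$. Lemma 6 gives
$$m/n\le N_q/n+\varepsilon=(a(C)+\varepsilon)^d/d!+\varepsilon+o(1). \tag{5}$$

Now suppose that $\operatorname{osc}f_C<1$ and $M\ne\emptyset$. All piled points then have the same label $y$, and every point with label $-y$ is slack.

The Bayes rule takes both values and $H$ is dense in the continuous functions on $B$. So there is a fixed $g_y\in H$ with $g_y\ge0$ on $B$ and $\mathbb E[yYg_y(X)]<0$. By (1) and the law of large numbers, w.h.p.
$$-y\langle w,g_y\rangle\ge-C\sum_iy\,y_i\,g_y(x_i)\ge cnC .$$
Hence $\|w\|\ge cnC$. The equality in (2), together with $\sum\alpha_iy_i=0$, gives $\|w\|^2\le nC\operatorname{osc}f_C$. Therefore $\|w\|/\operatorname{osc}f_C\le A$.

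The function $y+(f_C-y)/\operatorname{osc}f_C$ has oscillation $1$ and equals $y$ on $M$. It is a constant plus an element of $H$ of norm at most $A$. The argument for (5) applies to it. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 4. The Generalization Gap and Hard Margin SVM

A *grid* is a deterministic finite set $\mathcal C_n\subset(0,\infty]$ with $\log|\mathcal C_n|=o(n)$. One example is $\{2^j:|j|\le n^2\}\cup\{\infty\}$, which w.h.p. spans all of $[C_{\text{small}},C_{\text{large}}]$. The training counterpart of $R_1(f_C)$ is $|L|/n$.

**Theorem 7.** *For every grid, in probability,*
$$\max_{C\in\mathcal C_n}\left|R_1(f_C)-\frac{|L|}n-\kappa(C)\right|\longrightarrow0 .$$

Let $q^*$ be the least degree of a polynomial $P$ with $y_iP(x_i)>0$ for all $i$.

**Theorem 8.** *Hard margin SVM satisfies*
$$R(f_\infty)\le R_1(f_\infty)=\frac1{d!\,n}\left(\frac{d\log(2/G^2)}{\log n}\right)^d+o_P(1)=\frac{N_{q^*}}n+o_P(1)\le\frac12+o_P(1).$$
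*If $d=1$, then $R(f_\infty)$ and $R_1(f_\infty)$ both converge in probability to $2\,\mathbb E[\eta(1-\eta)]$.*

The limit for $d=1$ is the nearest neighbor error of Cover and Hart (1967). In any dimension the bound exceeds the test error by at most $1/2-R^*+o_P(1)$, so it is nearly exact when the noise is high. Since $R(f_\infty)\ge R^*$, we also obtain
$$(d!\,R^*)^{1/d}-o_P(1)\le\frac{\log C_{\text{large}}}{\ell}\le(d!/2)^{1/d}+o_P(1). \tag{6}$$

### 4.1 Proofs for the Generalization Gap

**Lemma 9.** *Fix $C$ and a measurable set $T\subset B\times\{\pm1\}$. Let $k_T$ be the number of active points in $T$, and let $V_T=\Pr((X,Y)\in T,\ Yf_C(X)\le1)$. For $0<\varepsilon\le1$,*
$$\Pr\big(|k_T/n-V_T|\ge\varepsilon\big)\le6\sqrt n\,e^{-n\varepsilon^2/4}.$$

*Proof.* For a finite sample $S$, let $f_S$ be its SVM and put $W(S)=\{(x,y):yf_S(x)\le1\}$. Adding or removing points outside $W(S)$ leaves the objective unchanged near $f_S$. By convexity it leaves $f_S$ unchanged, including the choice of intercept. Thus $S'\subset S$ is the active set of $S$ exactly when $S'\subset W(S')$ and $S\setminus S'$ avoids $W(S')$.

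Let the sample be a Poisson process with finite intensity $\Lambda$. By the Mecke formula, its active set has law
$$\frac1{k!}\,\mathbf 1\{S'\subset W(S')\}\,e^{-\Lambda(W(S'))}\,\Lambda^k(dS'),\qquad k=0,1,\dots$$
This measure has total mass one for every $\Lambda$. Take $\Lambda$ to be $n$ times the law of $(X,Y)$, and compare it with the intensity $e^{t\mathbf 1_T}\Lambda$. This gives
$$\mathbb E\exp\big(tk_T-(e^t-1)nV_T\big)=1 .$$
For $|t|\le1$ it follows that $\mathbb Ee^{t(k_T-nV_T)}\le e^{nt^2}$. Apply Markov's inequality with $t=\pm\varepsilon/2$. Finally condition on the sample size being $n$, an event of probability at least $1/(3\sqrt n)$. ∎

Theorem 7 follows from Theorem 3, Lemma 9 with $T=B\times\{\pm1\}$, and a union bound over the grid.

### 4.2 Proofs for Hard Margin SVM

Write $C_{\text{large}}(S)$ and $q^*(S)$ for the quantities computed from a subsample $S$.

**Lemma 10.** *Uniformly over subsamples containing both labels, $\log C_{\text{large}}(S)/\ell=q^*(S)/r+o_P(1)$.*

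*Proof.* The left side lies in $[0,a(\infty)]$, so it is bounded. Lemma 2(a) approximates the hard margin SVM of $S$ by a polynomial that still separates $S$. This bounds $q^*(S)$ from above.

Conversely, let $P$ separate $S$, with degree $q=q^*(S)$ and $\|P\|_B=1$. Let $S_0$ be the set of $j\in S$ with $|P(x_j)|\le e^{-\varepsilon\ell}$. Lemma 6, applied to $P+1$, gives $|S_0|\le N_q+\varepsilon n$.

By Lemma 4(a) there is a polynomial $Q$ equal to $y_j$ on $S_0$, with degree at most $q+A\varepsilon^{1/d}r$ and $\|Q\|_B\le ne^{\varepsilon\ell}$. Then $\tilde P=Q+2ne^{2\varepsilon\ell}P$ satisfies $y_j\tilde P(x_j)\ge1$ on $S$. So $\gamma\tilde P/\min_B\gamma$ is feasible for the hard margin problem, and Lemma 2(b) gives
$$\log C_{\text{large}}(S)\le(q/r+A\varepsilon^{1/d})\ell .$$
Here $A$ does not depend on $\varepsilon\in(0,1)$, which is arbitrary. ∎

*Proof of Theorem 8.* The two equalities are Theorem 7 and Lemma 10.

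For the last inequality we use a theorem of Wagner and Welzl (2001). The convex hull of $n$ i.i.d. points with a density in $\mathbb R^N$ contains the origin with probability at most $\Pr(\mathrm{Bin}(n-1,\tfrac12)\ge N)$.

Consider the vectors $y_i(x_i^\nu)_{|\nu|\le q}\in\mathbb R^{N_q}$. Almost surely any $N_q$ of them are linearly independent, so their hull can contain the origin only in its interior. The bound therefore applies to them, as is seen by adding Gaussian noise of vanishing variance. If the origin is outside the hull, the sample is separated by $\mathcal P_q$. This holds w.h.p. once $N_q\ge(\frac12+\varepsilon)n$.

Now let $d=1$. Then $q^*(S)$ is the number of label changes along $S$. For any interval $I$, the number of label changes along the sample in $I$ is
$$2n\,\mathbb E[\eta(1-\eta)\mathbf 1_I]+o_P(n).$$
For continuous $\eta$ this is the law of large numbers. The general case follows by approximating $\eta$ in $L^1$, since one altered label changes the count by at most two. This gives the limit of $R_1(f_\infty)$.

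The subsample $M$ has the same hard margin SVM as the whole sample. By Lemma 10 and Theorem 3, the numbers $q^*(M)$, $q^*$ and $|M|$ agree up to $o_P(n)$. So the labels along $M$ alternate at all but $o_P(n)$ places.

In every interval $M$ has no more label changes than the sample, and the two totals agree up to $o_P(n)$. It follows that each label occurs $n\,\mathbb E[\eta(1-\eta)\mathbf 1_I]+o_P(n)$ times among the piled points in $I$. Lemma 9 now shows that, for $\psi=\mathbf 1_I$,
$$\mathbb E\big[\psi\eta\,\mathbf 1\{f_\infty\le1\}\big]\quad\text{and}\quad\mathbb E\big[\psi(1-\eta)\mathbf 1\{f_\infty\ge-1\}\big]$$
both converge in probability to $\mathbb E[\psi\eta(1-\eta)]$. By $L^1$ approximation the same holds for every bounded measurable $\psi$.

Let $E=\{\varepsilon<\eta<1-\varepsilon\}$. Use $\psi=\mathbf 1_E/\eta$ in the first expression and $\psi=\mathbf 1_E/(1-\eta)$ in the second. Adding them gives $\Pr(X\in E,\ |f_\infty(X)|\le1)\to0$.

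The first expression also gives $\Pr(\eta\ge1-\varepsilon,\ f_\infty\le1)\le\varepsilon+o_P(1)$. The second treats $\{\eta\le\varepsilon\}$ in the same way. Hence $\Pr(|f_\infty(X)|\le1)\to0$, and so $R_1(f_\infty)-R(f_\infty)\to0$. ∎

## 5. Consistent and Overfitting Regimes

Say that the labels are *noisy* if $0<|2\eta(X)-1|<1$ almost surely. This covers logistic and probit models with nonzero slope. It also covers any deterministic labeling flipped at a rate in $(0,1/2)$. All limits in this section are in probability.

**Theorem 11.** *Suppose the labels are noisy. Let $\hat C$ be chosen from a grid by any data dependent rule with $\hat C/C_{\text{small}}\to\infty$. The following are equivalent.*

1. *SVM is consistent: $R(f_{\hat C})\to R^*$.*
2. *The piled fraction vanishes: $m(\hat C)/n\to0$.*
3. *$\log_+\hat C/\log C_{\text{large}}\to0$.*

**Corollary 12.** *A deterministic sequence $C_n$ gives $R(f_{C_n})\to R^*$ for every distribution allowed in Section 2 if and only if*
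$$nC_n\to\infty\qquad\text{and}\qquad\log_+C_n=o(n^{1/d}\log n).$$

Both results follow from an upper and a lower bound on the excess error.

**Lemma 13.** *If $nc_n\to\infty$, then $R(f_C)\le R^*+A\sqrt{\kappa(C)}+o_P(1)$ uniformly over $C\ge c_n$.*

**Lemma 14.** *Suppose the labels are noisy, and fix a grid and $a_0,\xi>0$. There is $\delta>0$ such that for large $n$, with probability at least $1-\xi$, every $C\in\mathcal C_n$ with $a(C)\ge a_0$ has $R(f_C)\ge R^*+\delta$.*

By Theorem 3 and (6), statements 2 and 3 of Theorem 11 are each equivalent to $a(\hat C)\to0$. By Lemmas 13 and 14, so is statement 1.

The two lemmas and (6) also prove Corollary 12, except for the necessity of $nC_n\to\infty$. For that, suppose $nC_n$ is bounded along a subsequence, and choose a distribution with $\Pr(Y=-1)$ sufficiently small. Comparison with the constant function $1$ bounds the objective by $2C_nn_-$. So w.h.p. $\|w\|_B\le\|w\|\le1/4$.

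If $f_{C_n}\le0$ somewhere in $B$, then $f_{C_n}\le1/2$ on all of $B$. The objective would then be at least $C_nn_+/2>2C_nn_-$. Hence SVM assigns every point to the larger class, and it is not consistent.

### 5.1 Proof for the Consistent Regime

*Proof of Lemma 13.* The infimum of the expected hinge loss over $H$ is $2R^*$. Comparing $f_C$ with a fixed near minimizer shows that its average training hinge loss is at most $2R^*+o_P(1)$, uniformly over $C\ge c_n$.

Let $\bar f$ be $f$ clipped to $[-1,1]$. The clipped loss
$$1-y\bar f(x)=\int_{-1}^1\mathbf 1\{yf(x)\le t\}\,dt$$
is at most the hinge loss. By Lemma 2(a), $f_C$ is uniformly within $o(1)$ of an element of $\mathcal P_q$, where $q=\lceil(a(C)+\varepsilon)r\rceil$.

The sets $\{yP(x)\le t\}$ with $P\in\mathcal P_q$ have VC dimension at most $N_q+1$. The training and test averages of the clipped loss therefore differ by at most $A\sqrt{N_q/n}+o_P(1)$. By the bounded differences inequality this holds for all $q\le Ar$ at once (Devroye and Lugosi, 2001, Chapters 2–4).

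Finally, $R(f)-R^*\le\mathbb E[1-Y\bar f(X)]-2R^*$ (Zhang, 2004). Let $\varepsilon\downarrow0$. ∎

### 5.2 Proof for the Overfitting Regime

A function can fit noisy points with spikes of negligible volume and remain consistent. We must show that SVM does not do this. The following lemma, proved in Appendix B, says that a polynomial has no sharp spikes near most points where it is of moderate size.

**Lemma 15.** *For all $a_1,\rho,\varepsilon>0$ there is $\Gamma\ge1$ with the following property. If $h>0$ and $P$ has degree at most $a_1/h$, then*
$$\sup_{|z-x|_\infty\le\rho h}h\,|\nabla P(z)|\le\Gamma\,|P(x)|$$
*for all $x\in B$ outside a set of volume at most $\varepsilon$.*

*Proof of Lemma 14.* Throughout, $C$ satisfies $\min(C,C_{\text{large}})\ge e^{a_0\ell}$. Call a point *clean* if $y_i=y^*(x_i)$.

*Step 1: many clean points are active.* Choose $\beta,\varepsilon>0$ with $2(2d!\beta)^{1/d}+8\varepsilon\le a_0/2$. Fix a polynomial $P_0$ with $\Pr(y^*(X)P_0(X)\le0)\le\beta/2$. W.h.p. its sign differs from $y^*$ at no more than $\beta n$ sample points. By (4), w.h.p. $|P_0(x_i)|\ge n^{-A}$ for all $i$.

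Suppose that at most $\beta n$ clean points are active. Then the set $S$ of active points with $y_iP_0(x_i)>0$ has size at most $2\beta n$. For each active $i\notin S$, let $Q_i$ be the polynomial given by Lemma 4(a). Put
$$g=\frac{n^A\gamma}{\min_B\gamma}\,P_0\Big(1-2\sum_iQ_i^2\Big).$$
Then $y_ig(x_i)\ge1$ at every active point, and Lemma 2(b) gives $\|g\|^2\le e^{a_0\ell/2}$. By (1) and (2),
$$\|w\|^2\le\sum_i\alpha_i\le\langle w,g\rangle\le\|w\|\,\|g\| .$$
Hence $\|w\|^2\le\sum_i\alpha_i\le e^{a_0\ell/2}<C$. So $L$ is empty, and (3) gives $C_{\text{large}}\le e^{a_0\ell/2}$. This is a contradiction.

More than $\beta n$ clean points are therefore active. By Lemma 9, w.h.p.
$$\Pr\big(y^*(X)f_C(X)\le1\big)\ge\beta/2 \tag{7}$$
for all the values of $C$ in the grid under consideration.

*Step 2: near most locations a noisy point is fitted.* Let $k$ be the largest odd integer at most $a_0r/(4d)$, and put $h=1/k$. Then $nh^d$ has a positive finite limit. With $T_k$ the Chebyshev polynomial, define for $z\in B$
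$$F(t)=\left(\frac{T_k(t/2)}{kt/2}\right)^2,\qquad F_z(x)=\prod_{j=1}^dF\big(x^{(j)}-z^{(j)}\big).$$
On $[-2,2]$ we have $0\le F(t)\le\min(1,4h^2/t^2)$, and $F\ge1/2$ on $[-h,h]$.

The polynomial $F_z$ has degree at most $a_0r/2$. For finite $C$ and large $n$, Lemma 2(b) and (3) give
$$|\langle w,\gamma F_z\rangle|\le\sqrt{2nC}\,\|\gamma F_z\|\le C .$$
Suppose the cube $z+[-h,h]^d$ contains $J$ slack vectors with label $-y$. Inserting (1) into the last display gives
$$cJ\le1+\sum_{i:\,y_i=y}F_z(x_i). \tag{8}$$

Condition on the labels and on the points with label $-y$. For any $z$ determined by these, the sum in (8) has expectation at most $Anh^d\le A$. Put $\xi'=\xi\beta/64$. We can fix $J$ so large that (8) has conditional probability at most $\xi'$.

Now fix an interior point $x$ of $B$ and put $y=y^*(x)$. For an integer $\rho$, divide $x+[-\rho h,\rho h]^d$ into $\rho^d$ cubes of side $2h$. Since the labels are noisy, $p(x)\Pr(Y=-y\mid X=x)>0$ for almost every $x$ under the law of $X$. By Lebesgue differentiation, the numbers of points with label $-y$ in these cubes converge to i.i.d. Poisson variables with positive mean.

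By dominated convergence we can fix $\rho$ so that, for $x=X$ and large $n$, some cube contains $J$ such points with probability at least $1-2\xi'$. Let $z$ be the center of the first such cube. If (8) fails, one of these $J$ points is not slack. When $C=\infty$ none of them is slack.

Call $x$ *covered* if, for every $C$ under consideration, there is a sample point with
$$|x_i-x|_\infty\le\rho h\qquad\text{and}\qquad y^*(x)f_C(x_i)\le-1 .$$
We have shown that $X$ is covered with probability at least $1-3\xi'$. By Markov's inequality, with probability at least $1-3\xi/4$ over the sample, the uncovered set has probability at most $\beta/16$.

*Step 3: fitted noisy points cause test errors.* Choose $t>0$ so that the two sets
$$\Omega_y=\{z\in B:\ y^*(z)=y,\ p(z)|2\eta(z)-1|\ge t\},\qquad y=\pm1,$$
have total probability at least $1-\beta/32$. Let $W$ be the part of their union where $y^*f_C<0$. Then $R(f_C)-R^*\ge t\operatorname{vol}W$, so it suffices to bound $\operatorname{vol}W$ from below.

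If $\Pr(y^*(X)f_C(X)<-1)\ge\beta/4$, the bound is immediate because $p$ is bounded. Otherwise (7) gives $\Pr(|f_C(X)|\le1)\ge\beta/4$.

By Lemma 2(a) there is a polynomial $P$ of degree at most $A/h$ with $\|f_C-P\|_B\le1/4$. Apply Lemma 15 with $\rho+1$ in place of $\rho$, and with an exceptional set of probability at most $\beta/16$. Write $U_x=x+[-(\rho+1)h,(\rho+1)h]^d$.

Suppose $x$ is covered, is not exceptional, and has $|f_C(x)|\le1$. Then $|\nabla P|\le2\Gamma/h$ on $U_x$, and $y^*(x)P(x_i)\le-3/4$ at the covering point. So $y^*(x)P\le-1/2$ on a ball of radius $h/(8\Gamma)$. This ball fills a fixed fraction $c_1>0$ of $U_x$.

By the Lebesgue density theorem, for all $x\in\Omega_y$ outside a set of probability $o(1)$, the set $\Omega_y$ fills all but a fraction $c_1/2$ of $U_x$. Thus $W$ fills a fraction at least $c_1/2$ of $U_x$ for all $x$ in a set of probability at least
$$\beta/4-\beta/16-\beta/16-\beta/32-o(1)\ge\beta/16 .$$
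Fubini's theorem gives $\operatorname{vol}W\ge c_1\beta/(32\|p\|_\infty)$. ∎

## 6. Summary of SVM Regimes

For noisy labels, with $C$ rounded to the grid of powers of two, the tuning path has four regimes.

| Range of $C$ | Piled fraction, up to $o_P(1)$ | Test error |
|---|---|---|
| $C=O(C_{\text{small}})$ | $0$ | inconsistent for some distributions |
| $C\gg C_{\text{small}}$ and $C\le C_{\text{large}}^{o(1)}$ | $0$ | tends to $R^*$ |
| $C=C_{\text{large}}^{\,t}$ with $0<t<1$ | $t^d\kappa(\infty)$ | inconsistent |
| $C>C_{\text{large}}$ | $\kappa(\infty)$, between $R^*$ and $1/2$ | inconsistent, at most $\kappa(\infty)+o_P(1)$ |

The failure in the first row is the *margin bounce* of Carmichael and Marron (2017), in which every point goes to the larger class. Once $C/C_{\text{small}}\to\infty$, SVM fails exactly when it piles a nonvanishing fraction of the data.

## 7. Applications of SVM Regimes

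### 7.1 Choosing C from the Two Thresholds

Carmichael and Marron (2017) suggest default values in the middle of $[C_{\text{small}},C_{\text{large}}]$. In the present setting even the geometric midpoint is too large. It already has a fraction $2^{-d}$ of the piling of hard margin SVM, and its nearest grid value is inconsistent for noisy labels. On a logarithmic scale the consistent values occupy a vanishing part of the interval, next to its lower end.

The quantity $m(C)/n$ is available from a single fit and needs no held out data. By Theorem 11 it is an asymptotically exact diagnostic for overfitting.

### 7.2 Tuning SVM via Cross-Validation

Carmichael and Marron also point out that the gap changes under subsampling. A large value of $C$ may therefore act differently on the folds and on the full sample. The next result shows that this cannot destroy consistency.

**Corollary 16.** *Suppose the labels are noisy. Let $\mathcal C_n$ be a grid that contains $1$ and satisfies $n\min\mathcal C_n\to\infty$. Choose $\hat C$ to minimize the cross-validation error with a fixed number of equal folds, and refit on the full sample. Then $R(f_{\hat C})\to R^*$ in probability, however far upward the grid extends.*

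*Proof.* By Hoeffding's inequality, the cross-validation error is within $o_P(1)$ of the average test error of the fold classifiers, uniformly over the grid. At $C=1$ this average tends to $R^*$ by Lemma 13. So every fold classifier at $\hat C$ has test error tending to $R^*$.

Apply Lemma 14 and (6) to the first training set, whose size is proportional to $n$. This gives $\log_+\hat C=o_P(\ell)$. Lemma 13 for the full sample completes the proof. ∎

## 8. Discussion

The KKT conditions split the support vectors into slack vectors, whose weights are equal, and piled points, whose weights are free. We have shown that the piled points alone measure the complexity of Gaussian kernel SVM. Their number has a closed form, gives the generalization gap at the margin, and decides consistency.

Three questions remain open.

1. For $d\ge2$ the formula in Theorem 8 is exact for the margin error, but we have proved only that it bounds the test error from above. Equality would follow from $\Pr(|f_\infty(X)|\le1)\to0$.
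2. The error term in Theorem 3 is $o(n)$. The theorem therefore does not give the order of $m(C)$ inside the consistent regime.
3. The bandwidth and dimension are fixed. Extending Corollary 12 to a joint condition on $C$ and a shrinking bandwidth is a natural next step.

## Appendix A.

This appendix proves the three lemmas of Section 3.1.

**Proof of Lemma 4.** We first extract a well conditioned part of an arbitrary nonempty index set $S$. Put $q=\lceil(d!|S|)^{1/d}\rceil$, so that $N_q>|S|$. Give $\mathcal P_q$ the inner product of the uniform distribution on $B$, and let $\phi_j\in\mathcal P_q$ represent evaluation at $x_j$. Expansion in Legendre polynomials shows that
$$\|P\|_2\le\|P\|_B\le(q+1)^d\|P\|_2 .$$

Given $\theta\in(0,1)$, choose $T\subset S$ to maximize
$$\theta^{-q|T|}\operatorname{Vol}(\phi_j:j\in T),$$
where the empty set has volume one. Removing or adding a single index shows the following.

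- Each $\phi_j$ with $j\in T$ is at distance at least $\theta^q$ from the span of the other vectors indexed by $T$. So there are Lagrange polynomials $\lambda_j\in\mathcal P_q$ for $T$ with $\|\lambda_j\|_2\le\theta^{-q}$.
- Each $\phi_j$ with $j\in S\setminus T$ is within $\theta^q$ of the span of the vectors indexed by $T$.

Let $P_T\in\mathcal P_q$ vanish on $T$ and have $\|P_T\|_2=1$. Choose it as a measurable function of $q$ and $(x_j)_{j\in T}$. The second property implies $|P_T(x_j)|\le\theta^q$ on $S\setminus T$. For a fixed pair $T\subset S$, this event has probability at most $(A\theta)^{|S\setminus T|}$ by (4).

Fix $\delta>0$. Two union bounds show that w.h.p. the following hold for every $S$.

- With $\theta=r^{-\delta}$ we have $|S\setminus T|<\delta^dn$. The failure probability is at most $3^n(Ar^{-\delta})^{\delta^dn}$.
- With $\theta=n^{-4}$ we have $|S\setminus T|<|S|/2$. The failure probability is at most $\sum_{s\ge1}(2n)^s(An^{-4})^{s/2}$.

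Also w.h.p. the first coordinates of the sample points differ pairwise by at least $n^{-3}$. For $i\notin S$, put
$$Q_T(x)=1-\big(x^{(1)}-x_i^{(1)}\big)\sum_{j\in T}\frac{\lambda_j(x)}{x_j^{(1)}-x_i^{(1)}} .$$
This polynomial vanishes on $T$ and equals $1$ at $x_i$. Its degree is at most $q+1$, and $\|Q_T\|_B\le n^6\theta^{-q}$ for large $n$.

Apply this construction once to $S$ with $\theta=r^{-\delta}$. Then apply it repeatedly to the leftover set with $\theta=n^{-4}$, until nothing remains. Let $Q$ be the product of the resulting $O(\log n)$ factors.

The leftover sizes start below $\delta^dn$ and at least halve at each step. The later factors therefore have total degree at most $A\delta r+O(\log n)$. Hence
$$\deg Q\le u(|S|)r+A\delta r+O(\log n),\qquad\log\|Q\|_B\le A\delta\ell+O(\log^2n),$$
with $A$ independent of $\delta$. Taking $\delta$ small proves (a).

For (b), let $i$ maximize $|v_i|$ and let $S$ be the rest of the support of $v$. With $Q$ from (a),
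$$\Big\langle\sum_jv_jK_j,\ \gamma Q\Big\rangle=v_i\gamma(x_i).$$
Lemma 2(b) gives $\|\gamma Q\|^2\le e^{(u(s)+4\varepsilon)\ell}$. Apply Cauchy-Schwarz and rename $\varepsilon$. ∎

**Proof of Lemma 5.** Choose $\delta>0$ with $u(3\delta n)\le\varepsilon/3$. If $|T|\le\delta n$, the claim follows from Lemma 4(b).

For larger $T$, fix an integer $J$ with $J^\delta>4$. Generate the inputs from a pool of $Jn$ independent points $x_{i,j}$, by setting $x_i=x_{i,\omega_i}$ with $\omega$ uniform on $\{1,\dots,J\}^n$.

Apply Lemma 4(b) to the pool, with a tolerance that is small in terms of $J$ and $\varepsilon$. The exponent $u(s)\ell=(d!s)^{1/d}\log r$ changes by only $O(r)$ when $n$ is replaced by $Jn$. So w.h.p. every combination of kernel functions at $s$ pool points, with some coefficient equal to $\pm1$, has squared norm at least $e^{-(u(s)+\varepsilon/3)\ell}$. Condition on such a pool.

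Fix $S$, $T$, the signs, and a subset $T_0\subset T$ of size $\lceil\delta n\rceil$. Condition also on $\omega$ outside $T_0$. Suppose that two different values of $\omega$ on $T_0$ both violate the lemma. Subtracting gives a combination at no more than $|S|+3\delta n$ pool points, with some coefficient equal to $\pm1$. Its squared norm is less than $4e^{-(u(|S|)+\varepsilon)\ell}$ and at least $e^{-(u(|S|)+2\varepsilon/3)\ell}$. This is impossible for large $n$.

A violation therefore has conditional probability at most $J^{-\delta n}$. There are at most $4^n$ choices of $S$, $T$ and the signs, and $4^nJ^{-\delta n}\to0$. ∎

**Proof of Lemma 6.** Almost surely, the values at any $N_q$ sample points determine an element of $\mathcal P_q$ uniquely. Put $\tau=e^{-\varepsilon\ell}$. Suppose that $|P(x_j)-s_j|\le\tau$ on a set $S$ of size greater than $N_q+\varepsilon n$, where $s_j=\pm1$.

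The elements of $\mathcal P_q$ satisfying these inequalities form a bounded polytope. Since oscillation is a convex function, some vertex $P'$ has $\operatorname{osc}P'\ge1/2$. In particular $\|P'\pm1\|_B\ge1/4$. This vertex is determined by equations $P'(x_j)=s_j\pm\tau$ on a subset $T\subset S$ of size $N_q$.

For each $q$ there are at most $7^n$ choices of $S$, $T$ and all the signs. Fix one, and condition on $(x_j)_{j\in T}$. This determines $P'$. When $\operatorname{osc}P'\ge1/2$, inequality (4) shows that each $j\in S\setminus T$ independently satisfies its constraint with probability at most
$$A(4\tau)^{1/q}\le Ar^{-\varepsilon/a_1}.$$
The total probability is at most $a_1r\,7^n(Ar^{-\varepsilon/a_1})^{\varepsilon n}$, which tends to zero. ∎

## Appendix B.

**Proof of Lemma 15.** Let $Q\ne0$ be a real polynomial in one variable, of degree at most $q$, with zeros $\zeta_j$. For $\lambda>0$ we claim that, outside a set of length $Aq/\lambda$,
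$$|Q'(t)/Q(t)|\le\lambda\qquad\text{and}\qquad\sum_j|t-\zeta_j|^{-2}\le\lambda^2 .$$

The function $Q'/Q=\sum_j\operatorname{Re}(t-\zeta_j)^{-1}$ is a constant times the Hilbert transform of a positive measure of mass at most $q$. The first bound is therefore Kolmogorov's weak type $(1,1)$ inequality.

For the second, remove the intervals of radius $1/\lambda$ around the points $\operatorname{Re}\zeta_j$. The integral of the sum over the rest of the line is at most $2q\lambda$, and Markov's inequality applies.

Since $\log|1+z|\le\operatorname{Re}z+|z|^2/2$, at every nonexceptional $t$ we have
$$|Q'(t)|\le\lambda|Q(t)|,\qquad|Q(t+s)|\le|Q(t)|\,e^{\lambda|s|+\lambda^2s^2/2}\quad(s\in\mathbb R). \tag{9}$$
These inequalities are trivial if $Q=0$.

Return to the polynomial $P$. Define
$$Q_0=\sum_{|\nu|\le d+1}h^{2|\nu|}(\partial^\nu P)^2,\qquad Q_j(x)=\frac1{2\rho h}\int_{-\rho h}^{\rho h}Q_{j-1}(x+se_j)\,ds\quad(1\le j\le d).$$
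These are nonnegative polynomials of degree at most $2a_1/h$.

Apply (9) with $\lambda=\lambda_0/h$, along all lines parallel to the axes, to each $\partial^\nu P$ with $|\nu|\le d$ and to each $Q_j$. By Fubini's theorem, the exceptional points of $B$ have volume at most $A/\lambda_0$. Choose $\lambda_0$ so that this is at most $\varepsilon$.

At every other $x\in B$, the first inequality in (9) gives $Q_0(x)\le AP(x)^2$. The second gives $Q_j(x)\le AQ_{j-1}(x)$. The constants now depend on $\lambda_0$ and $\rho$.

The number $Q_d(x)$ is the mean of $Q_0$ over $x+[-\rho h,\rho h]^d$. After rescaling by $h$, the Sobolev embedding $H^{d+1}\subset C^1$ on a cube gives
$$\sup_{|z-x|_\infty\le\rho h}h^2|\nabla P(z)|^2\le AQ_d(x)\le AP(x)^2 .\qquad∎$$
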